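# A Cardioid Law for Optimization and Regularization Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Given one solution of an $L_2^2$ regularized problem, we ask where gradient descent on the unregularized loss can be at a given time, and we answer the question exactly. For convex and strongly convex losses, the possible positions of continuous time gradient descent form a dense subset of a solid limaçon around the regularized solution. This set is a cardioid under the usual matching of time and penalty, and discrete gradient descent obeys the same law. We deduce the best constants for comparing the two paths and the unique minimax relation between time and penalty. In dimension three or more, tuning the penalty to the loss does not improve the worst case. A smoothness bound $M$ moves the boundary of the region inward by a term of order $1/\log M$, whose constant we determine.

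## 1 Introduction

Early stopping of gradient descent (GD) is often regarded as a substitute for an $L_2^2$ penalty. For least squares this view is well supported. The two methods have comparable risk [Yao et al., 2007, Ali et al., 2019], and ridge solutions are weighted averages of GD iterates [Neu and Rosasco, 2018]. These results use explicit formulas that are unavailable for other losses.

A second line of work compares the *optimization path* and the *regularization path* directly. Suggala et al. [2018] bound their pointwise distance for strongly convex, smooth losses, and show by example that the paths of a convex loss can have different limits. They suggest that a better relation between time and penalty would improve their bound. Wu et al. [2025] prove that for smooth convex losses the two paths, seen from the initial point, make an angle of at most $\pi/4$ and have a norm ratio in $[2-\sqrt2,\,2+\sqrt2]$. Norm comparisons of this kind also go back to the theory of monotone operators [H. Brézis, 1973, D. Brézis, 1974]. Other works compare limiting directions [Ji et al., 2020] or objective values [Paik et al., 2025, Wei et al., 2026].

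The pointwise results enclose the GD iterate in a ball. They do not say which positions occur, and to our knowledge this question has not been posed. In this work we determine the set of possible positions up to closure. It need not be convex, and it has a simple closed form.

Our contributions are the following. We identify this set for every time $t$, penalty and strong convexity parameter $m\ge0$. We find the leading correction due to finite smoothness, and extend the containment to discrete GD. We then show that $\nu=e^{mt}(e^{mt}-1)/m$ is the unique inverse penalty minimizing the worst case relative distance between the paths. Along the way we prove that GD satisfies the basic inequality of the regularized estimator with identical constants. For convex losses, the sharp range of the norm ratio is $[\sqrt{2/3},\,3]$, and the extremes are approached by Huber regression with two features.

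## 2 Strongly Convex Loss

For $0\le m<M$, let $\mathcal F_{m,M}$ be the class of $m$ strongly convex functions $f:\mathbb R^p\to\mathbb R$ with $M$-Lipschitz gradient, and let $\mathcal F_m=\bigcup_M\mathcal F_{m,M}$. All norms are Euclidean. The two paths are defined by

$$\dot\theta(t)=-\nabla f(\theta(t)),\quad\theta(0)=\theta_0,\qquad\qquad\underline\theta(\nu)=\operatorname*{argmin}_\theta f(\theta)+\frac1{2\nu}\|\theta-\theta_0\|^2 .$$

For $t,\nu>0$ we write

$$s(t)=\frac{e^{mt}-1}{m},\qquad a=e^{-mt},\qquad b=\frac{a\,s(t)}{\nu}.$$

The convex case $m=0$ is included throughout, with $s(t)=t$.

If $\underline\theta(\nu)=\theta_0$, then $\theta_0$ minimizes $f$ and both paths are constant. Otherwise a rigid motion and a rescaling $f\mapsto c^{-2}f(c\,\cdot)$, which preserve $m,M,t,\nu$, bring us to the *normalized* position $\theta_0=0$, $\underline\theta(\nu)=e_1$. We therefore study

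$$\mathcal A_M=\{\theta(t)-\underline\theta(\nu):\ f\in\mathcal F_{m,M}\text{ is in normalized position}\}.$$

Define

$$\mathcal L(a,b)=\{y\in\mathbb R^p:\ \|y\|^2\le a\|y\|+b\,y_1\}.$$

A nonzero $y$ at angle $\phi\in[0,\pi]$ from $e_1$ belongs to this set exactly when $\|y\|\le a+b\cos\phi$. Thus $\mathcal L(a,b)$ is a solid limaçon of revolution.

**Theorem 1.** *Let $f\in\mathcal F_m$ and $t,\nu>0$. Put $u=\underline\theta(\nu)-\theta_0$ and $y=\theta(t)-\underline\theta(\nu)$. Then*

$$\|y\|^2\le a\|u\|\|y\|+b\langle u,y\rangle. \tag{1}$$

*Moreover, if $p\ge2$, the closure of $\bigcup_M\mathcal A_M$ equals $\mathcal L(a,b)$.*

When $\nu=s(t)$ we have $a=b$, and the region is a cardioid whose cusp is the regularized solution. For comparison, contraction of the flow and the triangle inequality give the classical bound $\|y\|\le(a+b)\|u\|$. Theorem 1 shows that this bound is tight in exactly one direction.

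The extremal trajectories have two stages. GD first swings around $\underline\theta(\nu)$, almost instantly and at almost constant distance, until it faces the desired direction. It then slides along a ray. Turning a convex gradient flow with little loss of norm is an idea of Baillon [1978], and we use a variant of his homogeneous function.

A fast turn requires large curvature. The next Theorem gives its price.

**Theorem 2.** *Fix $m,t,\nu$ and $p\ge2$. Let $\varepsilon_M=\log\log M/(\log M)^2$ and*

$$\rho_M(\phi)=a+b\cos\phi-\frac{a(\pi-\phi)^2}{\log M}.$$

i) *For each $\delta>0$ there is a $C$ such that, for all large $M$, every $y\in\mathcal A_M$ with $\|y\|\ge\delta$ satisfies $\|y\|\le\rho_M(\phi)+C\varepsilon_M$, where $\phi$ is the angle between $y$ and $e_1$.*

ii) *Let $e$ be a unit vector at angle $\phi<\pi$ from $e_1$, with $a+b\cos\phi>0$. Then $\mathcal A_M$ contains a point within $O(\varepsilon_M)$ of $\rho_M(\phi)e$.*

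So reaching within $\epsilon$ of such a boundary point requires a smoothness constant that is exponential in $1/\epsilon$.

### 2.1 Extension to Discrete Time GD

Consider the iterates $\theta^{j+1}=\theta^j-\eta\nabla f(\theta^j)$ with $\theta^0=\theta_0$. They obey the same law, with no error term.

**Theorem 3.** *Let $f\in\mathcal F_{m,M}$, $0<\eta\le1/M$ and $N\ge1$. Then (1) holds for $y=\theta^N-\underline\theta(\nu)$, with*

$$a=(1-\eta m)^N,\qquad b=\frac\eta\nu\sum_{j=0}^{N-1}(1-\eta m)^j .$$

For $m=0$ the region depends on $N,\eta$ only through $t=N\eta$. Since $\theta^N\to\theta(t)$ as $\eta\to0$, Theorem 1 shows that for $p\ge2$ no smaller closed region is valid for all step sizes.

## 3 Consequences for Early Stopping

### 3.1 The Optimal Relation Between Time and Penalty

We now find the penalty that best reproduces a given iterate. Fix $t>0$. For a loss that is not minimized at $\theta_0$, define the relative gap

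$$E(f,\nu)=\frac{\|\theta(t)-\underline\theta(\nu)\|}{\|\theta(t)-\theta_0\|}.$$

**Theorem 4.** *Let $\nu^*=e^{mt}s(t)$. Every such $f\in\mathcal F_m$ satisfies*

$$E(f,\nu^*)\le\frac1{\sqrt{1+e^{2mt}}},$$

*and the angle between $\theta(t)-\theta_0$ and $\underline\theta(\nu^*)-\theta_0$ is at most $\arctan e^{-mt}$. If $p\ge2$, both bounds are sharp, and $\sup_{f\in\mathcal F_m}E(f,\nu)$ is strictly larger for every $\nu\ne\nu^*$.*

One might hope to do better by choosing $\nu$ after seeing the loss. The following result rules this out.

**Theorem 5.** *Let $p\ge3$, $\theta_0=0$ and $t,\epsilon>0$. There is an $f\in\mathcal F_m$ such that the third coordinate of $\underline\theta(\nu)$ is zero for every $\nu>0$, while*

$$\|\theta(t)-e_1-e^{-mt}e_3\|\le\epsilon .$$

*Consequently,*

$$\sup_{f\in\mathcal F_m}\inf_{\nu>0}E(f,\nu)=\inf_{\nu>0}\sup_{f\in\mathcal F_m}E(f,\nu)=\frac1{\sqrt{1+e^{2mt}}}.$$

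For $m=0$, this GD iterate places nearly half of its squared norm on a coordinate that no regularized solution uses.

**Comparison with Suggala et al. [2018].** Let $m>0$. Since $\|\nabla f(\theta(\tau))\|\le e^{-m\tau}\|\nabla f(\theta_0)\|$, Theorem 4 gives

$$\|\theta(t)-\underline\theta(\nu^*)\|\le\frac{\|\nabla f(\theta_0)\|}{m}\cdot\frac{a(1-a)}{\sqrt{1+a^2}}.$$

The last factor is below $1/4$ for all $t$ and $M$. Their Theorem 1, with a different penalty, has the factor $a-c/(e^{cMt}+c-1)$, where $c=2m/(m+M)$. That factor tends to $a$ as $M\to\infty$, and so can be arbitrarily close to $1$. At each fixed time our bound is smaller for all large $M$. Theirs is smaller when $M/m$ is near $1$.

### 3.2 Excess Risk

Risk bounds for regularized estimators often start from a basic inequality at a reference point $z$. The argument behind Theorem 1 shows that GD satisfies the same one.

**Theorem 6.** *Let $f\in\mathcal F_m$, $t>0$ and $z\in\mathbb R^p$. Both $\theta=\theta(t)$ and $\theta=\underline\theta(s(t))$ satisfy*

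$$f(\theta)-f(z)+\frac m2\|\theta-z\|^2\le\frac{\|\theta-z\|\,\big(\|\theta_0-z\|-\|\theta-z\|\big)}{s(t)}. \tag{2}$$

Take $f$ to be an empirical risk $R_n$, and take $z$ to be a minimizer $\theta^*$ of the population risk $R$. The following is then immediate.

**Corollary 7.** *Suppose $(R-R_n)(\theta)-(R-R_n)(\theta^*)\le W(\|\theta-\theta^*\|)$ for all $\theta$ and some function $W$. Let $r_0=\|\theta_0-\theta^*\|$. Then both estimators in Theorem 6 satisfy*

$$R(\theta)-R(\theta^*)\le\sup_{r\ge0}\Big\{W(r)+\frac{r(r_0-r)}{s(t)}-\frac m2r^2\Big\}.$$

The bound passes from regularization to optimization with no charge for the distance between the paths.

**Comparison with known basic inequalities.** Write $r=\|\theta(t)-z\|$ and $r_0=\|\theta_0-z\|$. The standard inequality, whose discrete form is used by Wu et al. [2025] and Paik et al. [2025], has $(r_0^2-r^2)/2$ in the numerator of (2). This exceeds ours by $(r_0-r)^2/2$. For $m=0$, a known refinement retains a term in $\|\nabla f(\theta(t))\|^2$ [Muratori and Savaré, 2020], and (2) can be deduced from it when $f(\theta(t))\ge f(z)$. Theorem 1 also needs the opposite case, in which GD has overtaken $z$. Maximizing over $r$ recovers the rate $r_0^2/(4t)$, the continuous time form of a sharp bound of Taylor et al. [2017].

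## 4 Convex Loss

We now take $m=0$ and $\nu=t$, so that the region is the cardioid $\|y\|\le1+\cos\phi$.

**Corollary 8.** *Let $f\in\mathcal F_0$, $\theta_0=0$ and $\nabla f(0)\neq0$. For every $t>0$,*

$$\sqrt{\frac23}\le\frac{\|\theta(t)\|}{\|\underline\theta(t)\|}\le3,\qquad\angle\big(\theta(t),\underline\theta(t)\big)\le\frac\pi4 .$$

*The same holds for $\theta^N$ and $\underline\theta(N\eta)$ in the setting of Theorem 3. If $p\ge2$, none of the three constants can be improved. Moreover, for $p\ge2$ and fixed $t$, the supremum of the displayed ratio over $\mathcal F_{0,M}$ is $3-(1+o(1))\pi^2/\log M$ as $M\to\infty$.*

**Comparison with Wu et al. [2025].** In normalized position their bound is the ball $\|y-e_1\|\le\sqrt2$, which contains the cardioid. The lower constant improves from $2-\sqrt2\approx0.586$ to the optimal $\sqrt{2/3}\approx0.816$. The angle $\pi/4$ is theirs, and the upper constant $3$ already follows from the classical bound mentioned after Theorem 1. For these two constants our contribution is their sharpness.

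### 4.1 Huber Regression

The whole region is needed even for a standard estimator. Let $H(c)=c^2/2$ for $|c|\le1$ and $H(c)=|c|-1/2$ otherwise.

**Theorem 9.** *Let $p=2$, $\theta_0=0$, $t,\nu,\epsilon>0$ and $y\in\mathcal L(1,t/\nu)$. There are data $(X_i,Y_i)_{i\le n}$ for which the paths of $f(\theta)=\frac1n\sum_iH(Y_i-\langle X_i,\theta\rangle)$ satisfy*

$$\|\underline\theta(\nu)-e_1\|\le\epsilon,\qquad\|\theta(t)-e_1-y\|\le\epsilon .$$

## 5 Summary and Future Work

We determined which positions of GD are compatible with one point of the regularization path. The answer is a limaçon, and it yields the sharp comparison constants and the minimax relation between time and penalty.

For fixed $M$ we have described the region only asymptotically, and our optimal relation is minimax over all $M$. The exact region for a given condition number, or for a given number of discrete steps, remains open. It would also be useful to know the corresponding regions for mirror descent and accelerated methods.

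# Supplementary Material

## A Proof of Theorem 1

The auxiliary Lemmas stated below are proved in Appendix I.

### A.1 Containment

Fix $z\in\mathbb R^p$ and let

$$y(\tau)=\theta(\tau)-z,\qquad h(y)=f(z+y)-f(z)-\tfrac m2\|y\|^2 .$$

Then $h$ is convex and $h(0)=0$. We use $s=s(\tau)$ as the time variable, denote $d/ds$ by a prime, and put $S=s(t)$. Define

$$x(s)=e^{m\tau}y(\tau),\qquad F(s)=-e^{m\tau}h(y(\tau)),\qquad r=\|x\|.$$

Wherever $r>0$, also define

$$q=F/r,\qquad\psi=r-sq,\qquad\omega=\|(x/r)'\|.$$

The function $\psi$ is our potential, and $\omega$ is the angular speed of GD around $z$.

**Lemma 1.** *Suppose $r(S)>0$ and $\psi(S)>0$. Then, for $0\le s\le S$,*

$$r(s)\ge\ell(s):=\Big(1-\frac sS\Big)\psi(S)+\frac sS\,r(S).$$

*Moreover,*

$$\psi(S)+\int_0^Ss\,r\,\omega^2\,ds\le\|\theta_0-z\|.$$

In particular, whenever $y=y(t)\ne0$,

$$\psi(S)=e^{mt}\|y\|+S\,\frac{h(y)}{\|y\|}\le\|\theta_0-z\|. \tag{3}$$

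This is trivial if $\psi(S)\le0$, and follows from the Lemma otherwise.

Now work in normalized position and take $z=e_1$. Optimality of $\underline\theta(\nu)$ gives $\nabla h(0)=-e_1/\nu$, so $h(y)\ge-y_1/\nu$. Multiplying (3) by $a$ gives

$$\|y\|-b\cos\phi\le a\,\psi(S)\le a. \tag{4}$$

This proves (1), which is trivial for $y=0$.

### A.2 Attainability

For $k\ge1$, $0<\Phi\le\pi$ and $v\in\mathbb R^2$, let

$$g_{k,\Phi}(v)=k(v_2)_++(1+k^2)\int_0^\Phi\sinh(k\alpha)\,(v_2\cos\alpha-v_1\sin\alpha)_+\,d\alpha .$$

This function is convex, Lipschitz and nonnegative, and it vanishes on the ray $\{v_1\ge0,\ v_2=0\}$.

**Lemma 2.** *Let $0<r_0\le1$. There is a $C^1$ curve $v$ on an interval $[0,T]$, with $T\le\pi/(2k^2)$, that satisfies $-\dot v\in\partial g_{k,\Phi}(v)$ and runs from $r_0(\cos\Phi,\sin\Phi)$ to $(r_0\chi,0)$, where*

$$\chi=(\cosh k\Phi)^{-1/k^2}=1-\Phi/k+O(k^{-2}).$$

*Along this curve $0<\|v\|\le r_0$ and $v_2\ge0$, and $\int_0^T\|\dot v\|^2\le\sinh k\Phi$.*

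To obtain smooth losses we use the Moreau envelope $G_\lambda(y)=\min_x\{G(x)+\|x-y\|^2/(2\lambda)\}$. The next Lemma is the usual Yosida approximation estimate [H. Brézis, 1973] with a forcing term.

**Lemma 3.** *Let $G$ be convex and Lipschitz with $G\ge G(0)=0$. For $\xi\in\mathbb R^p$ and $\lambda>0$, define*

$$f(e_1+y)=G_\lambda(y)-\langle\xi,y\rangle+\tfrac m2\|y\|^2. \tag{5}$$

*Then $f\in\mathcal F_{m,\,m+1/\lambda}$ and $\nabla f(e_1)=-\xi$. Let $x$ be a Lipschitz curve with $x(0)=-e_1$ such that, almost everywhere,*

$$\dot x=\xi-mx-\gamma+w,\qquad\gamma\in\partial G(x),$$

*with $\gamma,w$ measurable. Then GD started at $0$ satisfies*

$$\|\theta(t)-e_1-x(t)\|\le\int_0^t\|w\|+\Big(\frac\lambda2\int_0^t\|\gamma\|^2\Big)^{1/2}.$$

Let $e$ be a unit vector at angle $\phi<\pi$ from $e_1$, and let $0<\rho\le a+b\cos\phi$. For $p\ge2$ such points $\rho e$ are dense in $\mathcal L(a,b)$, so it suffices to approach them.

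Put $\Phi=\pi-\phi$ and choose a unit vector $e^\perp\perp e$ with $-e_1=e\cos\Phi+e^\perp\sin\Phi$. Write $v=(\langle e,y\rangle,\langle e^\perp,y\rangle)$. Define $\mu\ge0$ by $\rho=a+b(\cos\phi-\nu\mu)$. For $k\ge\max(1,1/\nu)$, let $f$ be given by (5) with

$$G(y)=g_{k,\Phi}(v)+k(-v_2)_++\mu\|y\|,\qquad\xi=\frac{e_1}\nu,\qquad\lambda=\frac1{M-m}.$$

Then $f\in\mathcal F_{m,M}$ and $\underline\theta(\nu)=e_1$. We build a comparison curve for Lemma 3. Implied constants below do not depend on $k$ or $M$.

**Stage 1.** On $[0,T]$, let $x$ follow the curve of Lemma 2 with $r_0=1$, in the plane spanned by $e,e^\perp$. It runs from $-e_1$ to $\chi e$. Take $\gamma=-\dot x+\mu x/\|x\|$. Then $\|w\|\le\mu+1/\nu+m$, so

$$\int_0^T\|w\|=O(k^{-2}),\qquad\int_0^T\|\gamma\|^2=O(e^{k\Phi}).$$

**Stage 2.** Take the constant vector $\gamma=\mu e-\nu^{-1}e^\perp\sin\phi$. We have $G(y)\ge k|v_2|+\mu v_1\ge\langle\gamma,y\rangle$, with equality on the ray through $e$. Hence $\gamma$ is a subgradient along that ray. Also $\xi-\gamma=(\nu^{-1}\cos\phi-\mu)e$. So $x=r(\tau)e$ satisfies the equation in Lemma 3 with $w=0$, provided that $r>0$ and

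$$\dot r=\nu^{-1}\cos\phi-\mu-mr .$$

The solution of this equation with value $1$ at time $0$ is

$$\bar r(\tau)=e^{-m\tau}\big(1+s(\tau)(\nu^{-1}\cos\phi-\mu)\big).$$

It satisfies $\bar r(t)=\rho$. It is positive on $[0,t]$, because the bracket is affine in $s(\tau)$ and positive at both ends. The solution with $r(T)=\chi$ is

$$r(\tau)=\bar r(\tau)+e^{-m(\tau-T)}\big(\chi-\bar r(T)\big).$$

For large $k$ it is positive on $[T,t]$, and $r(t)=\rho-a\Phi/k+O(k^{-2})$.

Lemma 3 now gives

$$\Big\|\theta(t)-e_1-\Big(\rho-\frac{a\Phi}k\Big)e\Big\|=O\left(\frac1{k^2}+\sqrt{\frac{e^{k\Phi}}{M-m}}\right). \tag{6}$$

Letting $M\to\infty$ and then $k\to\infty$ completes the proof.

## B Proof of Theorem 2

**Part i).** We use the notation of Appendix A.1 with $z=e_1$, and write $\Psi=\psi(S)$ and $\Phi=\pi-\phi$. By (4), it suffices to show that

$$\Psi\le1-\Phi^2/\log M+O(\varepsilon_M).$$

This is clear for large $M$ if $\Psi\le1/2$, so assume $1/2<\Psi\le1$.

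Since $r(S)\ge\delta$, Lemma 1 gives $r\ge\min(1/2,\delta)$ on $[0,S]$. We have $x'=-\nabla h(y(\tau))$ and $\|y(\tau)\|\le r$. Therefore, for large $M$,

$$\omega\le\frac{\|x'\|}r\le\frac{Mr+1/\nu}r\le2M .$$

The unit vector $x/r$ travels from $-e_1$ to $y/\|y\|$, so $\int_0^S\omega\ge\Phi$. With $s_0=1/(M\log M)$, it follows that $\int_{s_0}^S\omega\ge\Phi-2/\log M$.

Next, $(\log(s/\ell))'=\Psi/(s\ell)$. Hence

$$\int_{s_0}^S\frac{ds}{s\,r}\le\frac1\Psi\log\frac{S\,\ell(s_0)}{s_0\,\ell(S)}\le\frac\Lambda\Psi,\qquad\Lambda:=\log\frac{S\max(1,1/\delta)}{s_0}.$$

The Cauchy–Schwarz inequality and Lemma 1 give

$$A:=\Big(\Phi-\frac2{\log M}\Big)_+^2\le\int_{s_0}^Ss\,r\,\omega^2\,ds\int_{s_0}^S\frac{ds}{s\,r}\le\frac{(1-\Psi)\Lambda}{\Psi}.$$

Thus $\Psi\le(1+A/\Lambda)^{-1}$. Since $\Lambda=\log M+O(\log\log M)$, this is the required bound, uniformly in $\phi$.

**Part ii).** In (6), take $\rho=a+b\cos\phi$ and $k=(\log M-4\log\log M)/\Phi$. The right side is then $O((\log M)^{-2})$, and $\Phi/k=\Phi^2/\log M+O(\varepsilon_M)$.

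## C Proof of Theorem 3

We use a discrete form of Lemma 1.

**Lemma 4.** *Let $0=s_0<\dots<s_n$ and $\Delta_j=s_{j+1}-s_j$. Suppose vectors $x_j$ and numbers $F_j$ satisfy, for $j<n$,*

$$\langle x_{j+1},x_{j+1}-x_j\rangle\le\Delta_jF_{j+1},\qquad\|x_{j+1}-x_j\|^2\le\Delta_j(F_{j+1}-F_j).$$

*If $x_n\neq0$, then $\|x_n\|^2\le\|x_0\|\|x_n\|+s_nF_n$.*

Work in normalized position, and let $h$ be as in Appendix A.1 with $z=e_1$. Put

$$\xi=e_1/\nu=-\nabla h(0),\qquad c=1-\eta m>0,\qquad\eta'=\eta/c,\qquad P(y)=y-\eta'\nabla h(y).$$

The points $y^j=\theta^j-e_1$ satisfy $y^{j+1}=cP(y^j)$. The function $h$ is convex and $(M-m)$ smooth, and $M-m\le1/\eta'$. By Nesterov [2004, Theorem 2.1.5], for all $y,\tilde y$,

$$h(\tilde y)\ge h(y)+\langle\nabla h(y),\tilde y-y\rangle+\tfrac{\eta'}2\|\nabla h(\tilde y)-\nabla h(y)\|^2. \tag{7}$$

Adding (7) to its symmetric version shows that $P$ is nonexpansive. Define

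$$D(y)=P(y)-P(0),\qquad\Gamma(y)=\nabla h(y)+(1-c)\xi,$$

$$V(y)=h(y)-\tfrac{\eta'}2\big(\|\nabla h(y)\|^2-\|\xi\|^2\big)+(1-c)\langle\xi,D(y)\rangle .$$

Expanding the square turns (7) into

$$V(\tilde y)\ge V(y)+\langle\Gamma(y),D(\tilde y)-D(y)\rangle .$$

We have $V(0)=0$, $D(0)=0$ and $\Gamma(0)=-c\xi$. Let a subscript $j$ denote evaluation at $y^j$. Then $D_{j+1}=cD_j-\eta'\Gamma_{j+1}$, and

$$0\ge V_{j+1}-\langle\Gamma_{j+1},D_{j+1}\rangle,\qquad V_j\ge V_{j+1}+\langle\Gamma_{j+1},D_j-D_{j+1}\rangle,\qquad V_j\ge-c\langle\xi,D_j\rangle. \tag{8}$$

Adding the first two inequalities with weights $1-c$ and $c$ gives

$$cV_j\ge V_{j+1}+\eta'\|\Gamma_{j+1}\|^2 .$$

Set $x_j=c^{-j}D_j$, $F_j=-c^{-j}V_j$ and $\Delta_j=\eta'c^{-j-1}$, so that $x_{j+1}-x_j=-\Delta_j\Gamma_{j+1}$. The first inequality of (8) and the last display are exactly the hypotheses of Lemma 4.

Take $n=N-1$. Nonexpansiveness gives $\|x_0\|\le1$, and the third inequality of (8) gives $F_n\le c\langle\xi,x_n\rangle$. So the vector $v=c^Nx_n=y^N-\eta\xi$ satisfies

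$$\|v\|^2\le c^N\|v\|+\eta(c+\dots+c^{N-1})\langle\xi,v\rangle .$$

With $d=\eta/\nu$, this says that $v\in\mathcal L(a,b-d)$, where $b\ge d$.

It remains to show that $y=v+de_1$ lies in $\mathcal L(a,b)$. This is clear if $v=0$ or $y=0$. Otherwise let $\phi_v,\phi_y$ be their angles with $e_1$. Adding a positive multiple of $e_1$ does not increase this angle, so $\cos\phi_v\le\cos\phi_y$. Therefore

$$\|y\|=\Big\langle v,\frac y{\|y\|}\Big\rangle+d\cos\phi_y\le a+(b-d)\cos\phi_v+d\cos\phi_y\le a+b\cos\phi_y .$$

## D Proof of Theorem 4

Work in normalized position and put $r=\|y\|$. The claimed bound is $r\le a\|e_1+y\|/\sqrt{1+a^2}$, which is equivalent to

$$Q(y):=r^2-a^2-2a^2y_1\le0 .$$

The choice $\nu=\nu^*$ is equivalent to $b=a^2$. In this case Theorem 1 gives

$$r^2\le ar+a^2y_1\le\tfrac12(a^2+r^2)+a^2y_1,$$

so $Q(y)\le0$. Since $E<1$, the angle in question is acute, and its sine is at most $E$. This gives the angle bound. Both bounds are equalities at the point $y=ae_2$ of $\mathcal L(a,a^2)$, so they are sharp by Theorem 1.

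Now let $b\ne a^2$. For every $r$ near $a$, the set $\mathcal L(a,b)$ contains a point of norm $r$ with $y_1=r(r-a)/b$. At this point

$$Q(y)=(r-a)\big(r+a-2a^2r/b\big).$$

The second factor equals $2a(1-a^2/b)\ne0$ at $r=a$. So $Q>0$ on one side of $r=a$. By Theorem 1 and continuity, some $f\in\mathcal F_m$ violates the bound strictly.

## E Proof of Theorem 5

We chain two turns, as in Baillon [1978], and arrange the second so that the regularization path never feels it. For $k,K\ge1$, let $f$ be given by (5) with $\xi=0$ and

$$G(y)=K\,g_{k,\pi}(y_1,y_2)+g_{k,\pi/2}(y_3,y_1).$$

**The regularization path.** Put $c=m+1/\nu$ and $d=1/(1+m\nu)$. The point $\underline\theta(\nu)-e_1$ minimizes $G_\lambda(y)+\frac c2\|y+de_1\|^2$. Insert the definition of $G_\lambda$ and minimize over $y$ first. This shows that $\underline\theta(\nu)-e_1$ is a convex combination of $-de_1$ and the unique minimizer of

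$$G(x)+\frac{\|x+de_1\|^2}{2(\lambda+1/c)}. \tag{9}$$

Let $x^*$ minimize (9) with the second term of $G$ removed. Then $x_3^*=0$. Comparing with $x=0$ gives $\|x^*+de_1\|\le d$, so $x_1^*\le0$. The removed term is nonnegative, and it vanishes when $x_3=0$ and $x_1\le0$. Hence $x^*$ minimizes (9) itself, and the third coordinate of $\underline\theta(\nu)$ is zero.

**The optimization path.** For $k$ large enough that $\pi/k^2<t$, we apply Lemma 3 to a curve with three stages.

1. In the coordinates $(y_1,y_2)$, follow the curve of Lemma 2 with $\Phi=\pi$, at $K$ times its speed, from $-e_1$ to $\chi_1e_1$. Let $\gamma$ be $-\dot x$ plus the least norm subgradient of the second term of $G$. Then $\|w\|\le C_k+m$, where $C_k$ is the Lipschitz constant of that term.
2. In the coordinates $(y_3,y_1)$, follow the curve of Lemma 2 with $\Phi=\pi/2$, from $\chi_1e_1$ to $\chi_1\chi_2e_3$. Here $y_1\ge0$ and $y_2=0$, so the first term of $G$ is at its minimum. We may take $\gamma=-\dot x$, and then $\|w\|\le m$.
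3. Continue by $\dot x=-mx$. Since $G$ vanishes on the ray through $e_3$, we may take $\gamma=w=0$.

Both $\chi_1$ and $\chi_2$ are $1-O(1/k)$. So $x(t)=(1+O(1/k))ae_3$, uniformly in $K$, and

$$\|\theta(t)-e_1-x(t)\|\le\frac\pi{2k^2}\Big(\frac{C_k+m}K+m\Big)+C_{k,K}\sqrt\lambda$$

for some finite $C_{k,K}$. Choosing $k$ large, then $K$ large, then $\lambda$ small proves the first claim.

For this loss, $\inf_\nu E(f,\nu)\ge(a-\epsilon)/(\sqrt{1+a^2}+\epsilon)$. Letting $\epsilon\to0$ and using Theorem 4 proves the two equalities.

## F Proof of Theorem 6

Let $S=s(t)$ and first take $\theta=\theta(t)$. The claim is trivial if $\theta=z$. Otherwise, multiply (3) by $\|y\|$ and use $e^{mt}=1+mS$ to get

$$\|y\|^2+S\big(h(y)+m\|y\|^2\big)\le\|\theta_0-z\|\|y\|.$$

This is (2).

For $\theta=\underline\theta(S)$ we have $\nabla f(\theta)=(\theta_0-\theta)/S$. By strong convexity, the left side of (2) is at most

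$$\langle\nabla f(\theta),\theta-z\rangle=\frac{\langle\theta_0-z,\theta-z\rangle-\|\theta-z\|^2}S .$$

The Cauchy–Schwarz inequality completes the proof.

## G Proof of Corollary 8

In normalized position, Theorems 1 and 3 give $y_1\ge r^2-r$, where $r=\|y\|$. So $r\le2$ and $\|e_1+y\|\le3$. Also

$$\|e_1+y\|^2=1+2y_1+r^2\ge3\big(r-\tfrac13\big)^2+\tfrac23 .$$

The angle bound follows from Appendix D with $a=b=1$. The three bounds are equalities at the points of $\mathcal L(1,1)$ with $(r,\cos\phi)=(1/3,-2/3)$, $(2,1)$ and $(1,0)$. So they are sharp by Theorem 1.

Theorem 2 ii) with $\phi=0$ gives losses with ratio $3-(1+o(1))\pi^2/\log M$. Conversely, along any sequence with ratio tending to $3$ we have $r\to2$, and hence $\phi\to0$. Theorem 2 i) then gives $r\le2-(1+o(1))\pi^2/\log M$.

## H Proof of Theorem 9

Suppose $f,\tilde f\in\mathcal F_0$ are $K$-Lipschitz. Then both flows up to time $t$, and both regularized solutions at $\nu$, lie in the ball $B$ of radius $K\max(t,\nu)$ about $0$. If $f-\tilde f$ is within $\delta$ of a constant on $B$, convexity gives

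$$\langle\nabla f(\theta)-\nabla\tilde f(\tilde\theta),\theta-\tilde\theta\rangle\ge-2\delta\qquad(\theta,\tilde\theta\in B).$$

So the flows differ by at most $2\sqrt{\delta t}$ at time $t$, and the regularized solutions differ by at most $\sqrt{2\delta\nu}$.

By density we may assume that $y=\rho e$ as in Appendix A.2. Fix $k$ so large that, for all small $\lambda$, the loss constructed there meets both requirements with $\epsilon/2$. As $\lambda\to0$, these losses are uniformly Lipschitz and converge uniformly to

$$f_0(\theta)=G(\theta-e_1)-\langle\xi,\theta-e_1\rangle .$$

It therefore suffices to approximate $f_0$ uniformly on any given ball, up to constants, by Huber risks whose Lipschitz constants are bounded independently of the ball and the accuracy.

We have $c_+=(|c|+c)/2$ and, in the plane, $\|v\|=\frac12\int_0^\pi|v_2\cos\alpha-v_1\sin\alpha|\,d\alpha$. So $f_0$ is an affine function plus a positive mixture of absolute values of affine functions. On a ball, an affine function equals its absolute value once a large constant is added. Riemann sums thus approximate $f_0$, up to a constant, by sums $\sum_{i\le J}|l_i|$ with $l_i$ affine and $\sum_i\|\nabla l_i\|$ bounded in terms of $G$ and $\xi$ alone.

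For $n\ge J$, choose $J$ data points with $Y_i-\langle X_i,\theta\rangle=n\,l_i(\theta)$, and let the remaining points be $(0,0)$. The function $H$ is $1$-Lipschitz and within $1/2$ of the absolute value. So the Huber risk is $\sum_i\|\nabla l_i\|$-Lipschitz and lies within $J/(2n)$ of $\sum_i|l_i|$. Taking $n$ large completes the proof.

## I Proofs of Auxiliary Lemmas

### I.1 Proof of Lemma 1

Since $ds/d\tau=e^{m\tau}$ and $\dot y=-\nabla h(y)-my$, we have $x'=-\nabla h(y)$. Convexity gives $h(y)\le\langle\nabla h(y),y\rangle$. Hence

$$\langle x,x'\rangle\le F,\qquad F'=\|\nabla h(y)\|^2+m\big(\langle\nabla h(y),y\rangle-h(y)\big)\ge\|x'\|^2 .$$

Where $r>0$, these read $r'\le q$ and $F'\ge r'^2+r^2\omega^2$. Therefore

$$q'=\frac{F'-qr'}r\ge r\omega^2-\frac{r'(q-r')}r,$$

and

$$\psi'=r'-q-sq'\le-\frac{(q-r')(r-sr')}r-s\,r\,\omega^2 .$$

Since $r-sr'\ge\psi$, we get $\psi'\le-sr\omega^2$ wherever $r$ and $\psi$ are both positive.

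Let $\sigma\ge0$ be minimal such that both are positive on $(\sigma,S]$. On this interval $\psi\ge\psi(S)$, so

$$(r/s)'=-\frac{r-sr'}{s^2}\le-\frac{\psi(S)}{s^2}.$$

Integrating from $s$ to $S$ gives $r(s)\ge\ell(s)$. By continuity $r(\sigma)>0$ and $\psi(\sigma)\ge\psi(S)>0$, which forces $\sigma=0$. Finally, integrate the bound on $\psi'$ over $[0,S]$ and use $\psi(0)=\|\theta_0-z\|$.

### I.2 Proof of Lemma 2

For $v=r(\cos\beta,\sin\beta)$ with $0\le\beta\le\Phi$,

$$g_{k,\Phi}(v)=r\Big(k\sin\beta+(1+k^2)\int_0^\beta\sinh(k\alpha)\sin(\beta-\alpha)\,d\alpha\Big)=r\sinh k\beta .$$

The second equality holds because the bracket and $\sinh k\beta$ both solve $\zeta''+\zeta=(1+k^2)\sinh k\beta$ with $\zeta(0)=0$ and $\zeta'(0)=k$.

In this sector the gradient flow is $\dot r=-\sinh k\beta$, $r\dot\beta=-k\cosh k\beta$. Starting from $(r_0,\Phi)$, the angle decreases and

$$r=r_0\Big(\frac{\cosh k\beta}{\cosh k\Phi}\Big)^{1/k^2}.$$

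The curve reaches $\beta=0$ at radius $r_0\chi$, after time

$$T=\int_0^\Phi\frac{r\,d\beta}{k\cosh k\beta}\le\frac\pi{2k^2}.$$

The subgradient relation extends to the two endpoints by continuity. The integral $\int\|\dot v\|^2$ equals the decrease of $g_{k,\Phi}$, which is $r_0\sinh k\Phi$. The expansion of $\chi$ follows from $\log\cosh k\Phi=k\Phi+O(1)$.

### I.3 Proof of Lemma 3

We use the standard facts that $G_\lambda$ is convex with $1/\lambda$-Lipschitz gradient, and that $\tilde\gamma=\nabla G_\lambda(y)$ belongs to $\partial G(y-\lambda\tilde\gamma)$ [H. Brézis, 1973]. Since $G_\lambda\ge G_\lambda(0)=0$, we have $\nabla G_\lambda(0)=0$. This proves the first two claims.

Let $y=\theta(\tau)-e_1$ and $d=y-x$. Monotonicity of $\partial G$ gives

$$\langle\tilde\gamma-\gamma,d\rangle\ge\lambda\langle\tilde\gamma-\gamma,\tilde\gamma\rangle\ge-\tfrac\lambda4\|\gamma\|^2 .$$

We have $d(0)=0$ and $\dot d=-md-(\tilde\gamma-\gamma)-w$. So for any $A>\frac\lambda2\int_0^t\|\gamma\|^2$ and any $\tau\le t$,

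$$\|d(\tau)\|^2\le U(\tau):=A+2\int_0^\tau\|w\|\|d\| .$$

Then $\frac d{d\tau}\sqrt U\le\|w\|$ almost everywhere. Integrating and letting $A$ decrease proves the bound.

### I.4 Proof of Lemma 4

Let $r_j=\|x_j\|$. When $r_j>0$, let $q_j=F_j/r_j$ and $\psi_j=r_j-s_jq_j$. We must show that $\psi_n\le r_0$, and we may assume $\psi_n>0$. By backward induction, it suffices to show that $r_{j+1}>0$ and $\psi_{j+1}>0$ imply $r_j>0$ and $\psi_j\ge\psi_{j+1}$.

Put $d=(r_{j+1}-r_j)/\Delta_j$. The first hypothesis and the Cauchy–Schwarz inequality give $d\le q_{j+1}$. Hence

$$r_j-s_jd=r_{j+1}-s_{j+1}d\ge\psi_{j+1}>0 .$$

If $r_j=0$, then $d>0$ and the left side is at most $0$. So $r_j>0$.

The second hypothesis gives

$$r_jq_j\le r_{j+1}q_{j+1}-\Delta_jd^2=r_jq_{j+1}+\Delta_jd\,(q_{j+1}-d).$$

Therefore

$$\psi_{j+1}-\psi_j=\Delta_j(d-q_{j+1})+s_j(q_j-q_{j+1})\le-\frac{\Delta_j(q_{j+1}-d)(r_j-s_jd)}{r_j}\le0 .$$
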